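# The number of local minima in robust logistic regression with elliptical covariates when dimension increases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust $M$-estimators for logistic regression minimize a bounded, and hence non-convex, loss. We count its local minima in a fixed ball when the covariates are elliptical, with finite variance and regularly varying tails, and the dimension $p=o(n)$ diverges. For Student covariates with $\alpha>2$ degrees of freedom, the local minimum is unique with probability tending to one if and only if $p=o(n^{(\alpha-1)/(\alpha+1)})$. At the critical order, the count has an explicit limit law, which for least squares is 2 raised to a Poisson variable. Beyond that order, we obtain its exact exponential growth rate in probability. All these minima have the same estimation error to first order. However, when $p\gg n^{1-1/\alpha}$, they disagree about the sign and significance of a null coefficient. The SCAD and MCP penalties do not remove them, whereas discarding $o(p)$ high-leverage observations does.

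## 1 Introduction

A usual way to protect a logistic fit from outliers is to pass the deviances through a bounded function. The resulting $M$-estimators were introduced by Bianco and Yohai (1996) and developed by Croux and Haesbroeck (2003). They include the least squares estimator of Chi and Scott (2014) and the minimum divergence estimators of Basu et al. (2017). Bianco, Boente and Chebi (2022) studied their penalized versions when the dimension $p$ grows with the sample size $n$. To obtain consistency without restricting the parameter, they took elliptical covariates with finite variance, such as multivariate Student ones. Their theorems describe the global minimizer, but an algorithm can only be expected to return a local one. In this paper we ask how many local minimizers there are under these designs, and whether it matters which one is returned.

Much is known for light tails. Contrived samples can have exponentially many local minima (Auer et al., 1996). For sub-Gaussian covariates, however, Mei et al. (2018) proved that the least squares loss has only one in a fixed ball as soon as $n\ge Cp\log p$. Loh (2017) and Elsener and van de Geer (2019) bounded the error of stationary points of penalized non-convex losses. For Gaussian covariates and $p$ proportional to $n$, Maillard et al. (2020, 2026), Asgari et al. (2025) and Montanari and Saeed (2026) used the Kac–Rice formula to study expected numbers of stationary points or local minima. Such expectations bound the typical number only from above. Closest in spirit is the theorem of Reeds (1985) that the number of false maxima of the Cauchy location likelihood is asymptotically Poisson. Those maxima escape to infinity, while the minima found here are all consistent.

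We show that polynomial tails of any order change the picture, even though the model is correct and $p/n\to0$. For Student covariates with $\alpha>2$ degrees of freedom, our results read as follows.

| Dimension | Number of local minima | Standardized estimate of a null coefficient |
|---|---|---|
| $p\ll n^{(\alpha-1)/(\alpha+1)}$ | one | normal |
| $p\sim Cn^{(\alpha-1)/(\alpha+1)}$ | random, with an explicit limit law | normal, the same at all minima |
| $n^{(\alpha-1)/(\alpha+1)}\ll p\ll n^{1-1/\alpha}$ | $\exp\{(\text{const}+o_P(1))\,p^{(\alpha+1)/2}n^{-(\alpha-1)/2}\}$ | normal, the same at all minima |
| $n^{1-1/\alpha}\ll p\ll n$ | as in the previous row | tends to $+\infty$ at some minima and to $-\infty$ at others |

The mechanism is simple. An observation whose squared norm is of order $n$ can move its own fitted value by an amount of order one. If the rest of the sample narrowly misclassifies it, the fit has two stable options: to accommodate it, or to give it up as an outlier. These observations are nearly orthogonal, so the choices can be made almost independently.

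The scalar equation describing one such choice is the leave-one-out proximal equation of El Karoui et al. (2013) and El Karoui (2018), who treat convex losses. The condition for it to have a single solution corresponds to a stability condition of Montanari and Saeed (2026). We use rotation invariance as in El Karoui et al. (2013) and Zhao et al. (2022). The main difficulty is that the interaction between the choices is small only in operator norm, and it can destabilize individual ones. We obtain the lower bound by levelling the wells of the scalar problems, and the matching upper bound by a truncated Kac–Rice computation.

Section 2 introduces the estimators, the assumptions and the constants. Section 3 counts the local minima, and Section 4 gives the consequences for inference and variable selection. The Appendix contains all proofs.

## 2 Preliminaries: Robust estimators and their local minima

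For each $n$, let $(y_i,\mathbf x_i)\in\{0,1\}\times\mathbb R^p$, $1\le i\le n$, be independent and identically distributed, with $\mathbb P(y_i=1\mid\mathbf x_i)=F(\mathbf x_i^{\top}\beta_0)$ and $F(t)=e^t/(1+e^t)$. Given a bounded function $\rho$ on $[0,\infty)$ with derivative $\psi$, put $G(t)=\int_0^t\psi(-\log u)\,du$ and
$$\ell(t)=\rho(-\log F(t))+G(F(t))+G(1-F(t)).$$
The Bianco–Yohai objective function is
$$L_n(\beta)=\frac1n\sum_{i=1}^n\ell\big((2y_i-1)\mathbf x_i^{\top}\beta\big).$$
We have $\ell'(t)=-F(-t)\nu(t)$, where $\nu(t)=\psi(-\log F(t))F(-t)+\psi(-\log F(-t))F(t)$.

We write $\|\cdot\|$ for the Euclidean and operator norms. Following Mei et al. (2018), we work in a ball $\mathcal B=\{\|\beta\|<R\}$ of arbitrary fixed radius. Let $\mathcal C_n$ be the set of stationary points of $L_n$ in $\mathcal B$, and let $\mathcal M_n\subset\mathcal C_n$ be the set of local minimizers. The abbreviation w.h.p. means "with probability tending to one".

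### 2.1 Assumptions

We impose the following conditions on the loss.

- **R1** $\rho$ is bounded and twice continuously differentiable, and $\psi$ and $\psi'$ are bounded.
- **R2** $\psi\ge0$, and $\psi>0$ on $(0,\log2]$.
- **R3** The real line splits into finitely many intervals on each of which $\ell''$ is monotone.

**Remark 2.1.** These conditions hold when $\psi(t)$ is proportional to $e^{-ct}$, $c>0$, that is, for least squares ($c=1$) and all minimum divergence estimators. Indeed, $-\ell'(t)$ is then proportional to $(e^{ct}+e^t)/(1+e^t)^{c+2}$. Hence $(1+e^t)^{c+4}\ell'''(t)$ is a finite sum of real exponentials and has finitely many zeros. The losses of Bianco and Yohai (1996) and Croux and Haesbroeck (2003) satisfy R1 only after the corner of $\psi$ is smoothed.

The conditions on the covariates and the dimension are the following.

- **Z1** $\mathbf x_i=S_i\mathbf z_i$, where $\mathbf z_i\sim N(\mathbf 0,\mathbf I_p)$ is independent of $S_i\sim S>0$. The law of $S$ does not depend on $n$, and $\mathbb ES^2<\infty$.
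- **Z2** $\|\beta_0\|=\gamma$ for a constant $\gamma\in(0,R)$.
- **Z3** $x\mapsto\mathbb P(S>x)$ is regularly varying with index $-\alpha$, where $\alpha\ge2$.
- **N1** $p\to\infty$ and $p/n\to0$.

Conditions R1–R3, Z1, Z2 and N1 are in force throughout. Z3 is assumed only where stated.

**Remark 2.2.** By Remark 2.3 of Bianco et al. (2022), their elliptical designs satisfy Z1 after standardization. Since $L_n$ is linearly equivariant, our results on the unpenalized loss hold for any nonsingular scatter matrix, with the corresponding norms and inner products.

### 2.2 A scalar problem

Let $Z\sim N(0,1)$ be independent of $S$, and define
$$a=\mathbb E\big[S^2(F'\nu)(\gamma SZ)\big],\qquad \sigma^2=\frac{\mathbb E\big[S^2(F'\nu^2)(\gamma SZ)\big]}{a^2},\qquad s_*^2=\frac{a}{\max(-\ell'')}.$$
For $s>0$ and $u\in\mathbb R$, consider
$$V_{s,u}(t)=\frac a2(t-u)^2+\ell(st),\qquad h_s(t)=t+\frac sa\,\ell'(st).$$
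The stationary points of $V_{s,u}$ are the solutions of $h_s(t)=u$. Call $(s,u)$ *regular* if $h_s'\neq0$ at all of them. In that case, let $M(s,u)$ be the number of local minimizers of $V_{s,u}$, and let $D(s,u)$ be the distance between the largest and the smallest one. Otherwise put $M=1$ and $D=0$. Note that $M=1$ whenever $s\le s_*$.

Under Z3, define the measure
$$\mu(ds,du)=\frac1\gamma\sqrt{\frac2\pi}\;\mathbb E F\big(s(u+\sigma Z)\big)\;\alpha s^{-\alpha-1}\,ds\,du$$
and the constants
$$\kappa_j=\mu\{M=j\}\quad(j\ge2),\qquad \Sigma=\int\log M\,d\mu,\qquad \varpi=\frac1{\sqrt{2\pi}}\int D\,d\mu .$$
By Lemma A.1, these constants are finite, $\Sigma$ and $\varpi$ are positive, and only finitely many $\kappa_j$ are nonzero.

## 3 Uniqueness and number of local minima

Our first result needs only a finite variance.

**Theorem 3.1.**

(a) *W.h.p. $\mathcal M_n$ is not empty. Moreover, $\operatorname{diam}\mathcal C_n=o_P(\sqrt{p/n})$ and*
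$$\sup_{\beta\in\mathcal C_n}\Big|\sqrt{n/p}\,\|\beta-\beta_0\|-\sigma\Big|\xrightarrow{P}0 .$$

(b) *If $\sqrt{np}\;\mathbb P(S>c\sqrt{n/p})\to0$ for some $c\in(0,s_*)$, then $|\mathcal C_n|=1$ w.h.p.*

(c) *Let $c\in(0,s_*)$, and delete from $L_n$ the terms with $\|\mathbf x_i\|^2>c^2n$. Then $o_P(p)$ terms are deleted. W.h.p. the remaining sum has exactly one stationary point in $\mathcal B$, and its distance to $\mathcal C_n$ is $o_P(\sqrt{p/n})$.*

The main theorem shows that the condition in (b) is sharp for regularly varying tails, and it gives the count when the condition fails. Put
$$\Lambda_n=\sqrt{np}\;\mathbb P\big(S>\sqrt{n/p}\big).$$

**Theorem 3.2.** *Assume Z3.*

(a) *If $\Lambda_n\to\Lambda\in[0,\infty)$, then*
$$\big(|\mathcal M_n|,|\mathcal C_n|\big)\xrightarrow{D}\Big(\prod_{j\ge2}j^{N_j},\ \prod_{j\ge2}(2j-1)^{N_j}\Big),$$
*where the $N_j$ are independent Poisson variables with means $\Lambda\kappa_j$.*

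(b) *If $\Lambda_n\to\infty$, then $\Lambda_n^{-1}\log|\mathcal M_n|\xrightarrow{P}\Sigma$.*

*In particular, $\mathbb P(|\mathcal M_n|=1)\to1$ if and only if $\Lambda_n\to0$.*

**Remark 3.1.** For least squares, $-\ell''=2F(1-F)^2(1-3F)$. This is log-concave as a function of $F\in(0,1/3)$ and nonpositive elsewhere. Thus $\{h_s'\le0\}$ is an interval and $M\le2$. The limit in (a) is then $(2^{N_2},3^{N_2})$, and $\Sigma=\kappa_2\log2$.

**Remark 3.2.** For the Student law with $\alpha>2$ degrees of freedom,
$$\Lambda_n\sim\frac{(\alpha/2)^{\alpha/2}}{\Gamma(1+\alpha/2)}\;p^{(\alpha+1)/2}\,n^{-(\alpha-1)/2}.$$
The largest term of the Hessian of $L_n$ has norm of order $\max_i\|\mathbf x_i\|^2/n$ somewhere in $\mathcal B$, and this diverges when $p\gg n^{1-2/\alpha}$. Uniqueness persists beyond that point, up to the order $n^{1-2/(\alpha+1)}$.

## 4 Asymptotic distribution and variable selection

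By Theorem 3.1(a), the local minimizers are equivalent in Euclidean norm. Inference on a single coefficient takes place on the finer scale $n^{-1/2}$, where a second threshold appears. Put
$$\Delta_n=\Lambda_n/\sqrt p=\sqrt n\;\mathbb P\big(S>\sqrt{n/p}\big).$$

**Theorem 4.1.** *Let $\mathbf v$ be a deterministic unit vector orthogonal to $\beta_0$, for instance the coordinate vector of a null coefficient.*

(a) *Let $\widehat\beta_n$ be an orthogonally equivariant, possibly randomized, estimator that belongs to $\mathcal C_n$ w.h.p., or let it be the estimator of Theorem 3.1(c). Then $\sqrt n\,\mathbf v^{\top}\widehat\beta_n\xrightarrow{D}N(0,\sigma^2)$.*

(b) *Under Z3, there are random variables $Z_n\xrightarrow{D}N(0,\sigma^2)$ such that*
$$\max_{\beta\in\mathcal M_n}\sqrt n\,\mathbf v^{\top}\beta=Z_n+\varpi\Delta_n+o_P(1+\Delta_n),\qquad \min_{\beta\in\mathcal M_n}\sqrt n\,\mathbf v^{\top}\beta=Z_n-\varpi\Delta_n+o_P(1+\Delta_n).$$
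*Hence every choice of local minimizer has the limit law in (a) if and only if $\Delta_n\to0$.*

**Remark 4.1.** For Student covariates, $\Delta_n\to0$ means $p=o(n^{1-1/\alpha})$. Part (a) covers the minimizer of $L_n$ over $\mathcal B$, with ties broken equivariantly, for every $p=o(n)$. In comparison, Theorem 4.4 of Bianco et al. (2022) requires sixth moments and $o(\sqrt n)$ fitted coefficients, but it is not confined to elliptical designs or to directions orthogonal to $\beta_0$.

Finally, suppose that only the first $k$ coordinates of $\beta_0$ are nonzero, and let $m_{0,n}$ be their smallest absolute value. Let $\mathcal M_n^{(k)}$ be the set $\mathcal M_n$ for the model containing only these $k$ covariates. Let $J_\lambda$ be the SCAD or MCP function. We use only that $J_\lambda'(0+)=\lambda$ and that $J_\lambda$ is constant beyond a fixed multiple of $\lambda$.

**Corollary 4.2.** *Assume Z3, and replace N1 by $k\to\infty$ and $k/n\to0$, with $p\ge k$ arbitrary. Suppose that $\lambda_n\sqrt{n/\log p}\to\infty$ and $m_{0,n}/\lambda_n\to\infty$. Then, for a proportion $1-o_P(1)$ of the points $\mathbf b\in\mathcal M_n^{(k)}$, the vector $(\mathbf b,\mathbf 0_{p-k})$ has the true support and is a local minimizer of $L_n(\beta)+\sum_jJ_{\lambda_n}(|\beta_j|)$.*

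**Remark 4.2.** Theorem 3.2, with $k$ in place of $p$, therefore gives a lower bound for the number of penalized local minimizers that select exactly the right variables. We do not treat covariates with infinite variance. For tails that are not regularly varying, we prove only the sufficient condition for uniqueness in Theorem 3.1(b).

## A Appendix

We write $C$ for constants and $\delta_n$ for deterministic null sequences. Both may change from line to line. Put
$$\epsilon=\sqrt{p/n},\qquad s_i=\epsilon S_i,\qquad \mathbf w_i=(2y_i-1)\mathbf z_i,\qquad \mathbf e=\beta_0/\gamma,\qquad \Pi=\mathbf I-\mathbf e\mathbf e^{\top}.$$
Then $L_n(\beta)=n^{-1}\sum_i\ell(S_i\mathbf w_i^{\top}\beta)$. Given $S_i$, the vector $\mathbf w_i$ has density
$$2F(S_i\mathbf w^{\top}\beta_0)\tag{A.1}$$
with respect to $N(\mathbf 0,\mathbf I_p)$. In particular, $\Pi\mathbf w_i$ is standard normal on $\mathbf e^\perp$ and independent of $(S_i,\mathbf e^{\top}\mathbf w_i)$. The function $\mathbb L=\mathbb EL_n$ satisfies $\nabla\mathbb L(\beta_0)=\mathbf 0$ and
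$$\mathbf A:=\nabla^2\mathbb L(\beta_0)=a_1\mathbf e\mathbf e^{\top}+a\Pi,\qquad a_1=\mathbb E[S^2Z^2(F'\nu)(\gamma SZ)]>0.$$

We use two standard facts on random matrices. First, if $\mathbf Z$ has $p$ columns and independent standard normal entries, and $\mathbf D$ is a fixed matrix, then $\mathbb E\|\mathbf D\mathbf Z\|\le\|\mathbf D\|_F+\sqrt p\,\|\mathbf D\|$ (Gordon, 1985). Second, the sample second moment matrix of isotropic, uniformly sub-Gaussian vectors is consistent in operator norm when the ratio of dimension to sample size tends to zero (Vershynin, 2018, Theorem 4.6.1).

### A.1 Proofs of the results in Section 3

For $0<\zeta<1/2$, let $\mathcal I_\zeta$ be the set of pairs $(s,u)$ for which some $t$ satisfies both $|h_s(t)-u|\le\zeta$ and $|h_s'(t)|\le\zeta$.

**Lemma A.1.**

(a) *The function $\ell''$ is uniformly continuous, $\ell''$ and $x\ell'(x)$ have bounded variation, and $x^2\ell''(x)$ is bounded.*

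(b) *There is $C_0>0$ with the following property. Put $\omega(u)=(\sqrt{u^2+4C_0}-u)/2$ and $t_0=\sqrt{2C_0}$. Then, for all $s>0$,*
$$h_s(t)=u\ \Longrightarrow\ 0\le t-u\le\omega(u),\qquad\qquad t\ge t_0\ \Longrightarrow\ h_s'(t)\ge1/2 .$$

(c) *$M$ is bounded. The regular pairs form an open set, on which $M$ is locally constant and $D$ is continuous. For each $s$, the pair $(s,u)$ is regular for almost every $u$. The sets $\mathcal I_\zeta$ are closed, lie in $\{u\le t_0+1\}$, and decrease to the set of non-regular pairs as $\zeta\downarrow0$. If $(s,u)\notin\mathcal I_\zeta$, then $h_s$ has exactly $2M(s,u)-1$ inverse branches on $[u-\zeta,u+\zeta]$. They are $\zeta^{-1}$-Lipschitz, and $M(s,u)$ of them are increasing.*

(d) *Under Z3, $0<\Sigma<\infty$ and $0<\varpi<\infty$.*

**Proof.** (a) The function $-\ell'\ge0$ is integrable because $\ell$ is bounded. By R3, $\ell''$ is monotone and of constant sign near $\pm\infty$. Hence $|\ell'|$, and then $|\ell''|$, decrease to zero in both tails. For large $x$,
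$$x|\ell'(2x)|\le\int_x^{2x}|\ell'|\qquad\text{and}\qquad x|\ell''(2x)|\le|\ell'(x)|,$$
and likewise at $-\infty$. So $x\ell'(x)$ and $x^2\ell''(x)$ are bounded. Integration by parts gives $\int|x\ell''(x)|\,dx<\infty$, and (a) follows.

(b) Let $aC_0$ bound both $|x\ell'(x)|$ and $x^2|\ell''(x)|$. If $h_s(t)=u$, then $d=t-u=-s\ell'(st)/a$ is nonnegative and $d(d+u)=dt\le C_0$. This gives $d\le\omega(u)$. Also, $h_s'(t)\ge1-C_0/t^2$.

(c) By R3, the number of components of $\{h_s'>0\}$ is bounded uniformly in $s$. Each component contains at most one solution of $h_s(t)=u$, so $M$ is bounded. Since $h_s(t)-t$ is bounded, locally uniformly in $s$, the other claims follow from (b), Sard's theorem and the implicit function theorem.

(d) The functions $\log M$ and $D\le\omega(u)$ vanish unless $s>s_*$ and $u\le t_0$. On that set, $\mathbb EF(s(u+\sigma Z))\le Ce^{s_*u}$, which gives finiteness. For $s>s_*$, the function $h_s$ is not monotone, so $M(s,\cdot)\ge2$ on a set of positive measure. ∎

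Note that $\omega$ is positive, decreasing, 1-Lipschitz and square integrable at $+\infty$.

Since $x^2\mathbb P(S>x)\to0$, we can choose $\eta_n\to0$ with $\eta_n/\epsilon\to\infty$ and $n\mathbb P(\epsilon S>\eta_n)=o(p)$. Let $H'=\{i:s_i>\eta_n\}$, so that $|H'|=o_P(p)$. Let $\overline{\mathbf W}$ be the matrix with rows $\mathbf w_i^{\top}/\sqrt p$, $i\in H'$. Given the $S_i$, it is Gaussian up to the signs of its rows. Therefore
$$\|\overline{\mathbf W}\,\overline{\mathbf W}^{\top}-\mathbf I\|=o_P(1),\qquad\|\overline{\mathbf W}\mathbf e\|=o_P(1).\tag{A.2}$$
For $I\subset H'$, let $L^I$ be $L_n$ with the terms $i\in I$ deleted. Put $U=\{\|\beta-\beta_0\|\le\sqrt\epsilon\}$.

**Lemma A.2.**

(a) *W.h.p. every $L^I$ has a local minimizer in $\mathcal B$. Uniformly over $I$ and over the stationary points $\beta\in\mathcal B$ of $L^I$,*
$$\beta=\beta_0-\mathbf A^{-1}\nabla L_n(\beta_0)+o_P(\epsilon),\qquad \mathbf e^{\top}(\beta-\beta_0)=o_P(\epsilon),\qquad\|\Pi\beta\|=(\sigma+o_P(1))\epsilon.\tag{A.3}$$

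(b) *Let $0<c<s_*$. There is $c_0>0$ such that, w.h.p., $c_0\mathbf I\preceq\nabla^2L^I\preceq C\mathbf I$ on $U$ whenever $\{i:s_i>c\}\subset I\subset H'$. In particular, each such $L^I$ has a single stationary point in $\mathcal B$.*

**Proof.** We first show that
$$\sup_{\|\beta\|\le R}\|\nabla^2L^{H'}(\beta)-\nabla^2\mathbb L(\beta)\|=o_P(1).\tag{A.4}$$
For a unit vector $\mathbf v$ and a constant $K$, split $S^2(\mathbf w^{\top}\mathbf v)^2$ as
$$S^2\mathbf 1_{S\le K}\min\{(\mathbf w^{\top}\mathbf v)^2,K\}+S^2\mathbf 1_{S\le K}\big((\mathbf w^{\top}\mathbf v)^2-K\big)_++S^2\mathbf 1_{S>K}(\mathbf w^{\top}\mathbf v)^2 .$$
For large $n$, $S_i\le K$ implies $i\notin H'$.

Both $\ell''$ and $\min\{x^2,K\}$ are differences of bounded monotone functions. So the first term, and its product with $\ell''(S\mathbf w^{\top}\beta)$, range over bounded classes whose uniform entropy at radius $r$ is at most $Cp\log(C/r)$. Their empirical means converge uniformly, at rate $\sqrt{p/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

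The sum of the first two terms is a quadratic form in a sub-Gaussian vector. Hence the empirical mean of the second term also converges uniformly, to a limit not exceeding $\mathbb ES^2\,\mathbb E(Z^2-K)_+$.

Sum the third term over $i\notin H'$, divide by $n$ and maximize over $\mathbf v$. By Gordon's inequality, the square root of the result has expectation at most $(\mathbb ES^2\mathbf 1_{S>K})^{1/2}+\eta_n$. Since $\ell''$ is bounded, letting $K\to\infty$ proves (A.4).

Next, by (A.2), uniformly in $I$ and $\beta$,
$$\|\nabla L^I(\beta)-\nabla L^{H'}(\beta)\|\le\epsilon\,\|\ell'\|_\infty\|\overline{\mathbf W}\|\Big(\frac1n\sum_{i\in H'}S_i^2\Big)^{1/2}=o_P(\epsilon).\tag{A.5}$$
Chebyshev's inequality gives $\mathbf e^{\top}\nabla L_n(\beta_0)=O_P(n^{-1/2})=o_P(\epsilon)$. Given the pairs $(S_i,\mathbf e^{\top}\mathbf w_i)$, the vector $\Pi\nabla L_n(\beta_0)$ is centred normal with covariance $n^{-1}(a^2\sigma^2+o_P(1))\Pi$. Its norm is therefore $(a\sigma+o_P(1))\epsilon$. Together with (A.4) and (A.5), this shows that $\nabla L^I-\nabla\mathbb L=o_P(1)$ uniformly on $\overline{\mathcal B}$.

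We have
$$(\beta-\beta_0)^{\top}\nabla\mathbb L(\beta)=\mathbb E\big[\{F(\mathbf x^{\top}\beta)-F(\mathbf x^{\top}\beta_0)\}\,\nu(\mathbf x^{\top}\beta)\,\mathbf x^{\top}(\beta-\beta_0)\big].$$
This is a continuous function of $(\mathbf e^{\top}\beta,\|\Pi\beta\|)$ that does not depend on $n$. It is positive for $\beta\ne\beta_0$, because $\nu>0$ by R2. Hence the stationary points of $L^I$ are uniformly consistent, and w.h.p. its minimum over $\overline{\mathcal B}$ is not attained on the boundary.

By the uniform continuity of $\ell''$ and dominated convergence, $\nabla^2\mathbb L(\beta)-\mathbf A\to0$ as $\|\beta-\beta_0\|\to0$, uniformly in $p$. At a stationary point, (A.4) and (A.5) thus give
$$\mathbf 0=\nabla L_n(\beta_0)+(\mathbf A+o_P(1))(\beta-\beta_0)+o_P(\epsilon),$$
which proves (a).

For (b), let $\mathbf W_1$ consist of the rows of $\overline{\mathbf W}$ indexed by $H'\setminus I$. Uniformly on $U$,
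$$\nabla^2L^I(\beta)=\mathbf A+\mathbf W_1^{\top}\operatorname{diag}\big(s_i^2\ell''(S_i\mathbf w_i^{\top}\beta)\big)\mathbf W_1+o_P(1).\tag{A.6}$$
The diagonal entries are bounded and are at least $-ac^2/s_*^2$. By (A.2), this matrix is bounded, and its smallest eigenvalue is at least $\min\{a_1,a(1-c^2/s_*^2)\}-o_P(1)$. By (a), w.h.p. all stationary points lie in the convex set $U$. ∎

From now on, fix $c\in(0,s_*)$ and put $H=\{i:s_i>c\}$ and $m=|H|$. Let $\mathcal G$ be the $\sigma$-field generated by $H$ and $(S_i,\mathbf w_i)_{i\notin H}$. Let $\widetilde\beta$ be the stationary point of $L^H$ in $\mathcal B$ if there is exactly one, and $\beta_0$ otherwise. It is $\mathcal G$-measurable. Let $\mathbf W$ consist of the rows of $\overline{\mathbf W}$ indexed by $H$. We use the coordinates
$$\theta=\sqrt n(\beta-\widetilde\beta),\qquad u_i=\mathbf w_i^{\top}\widetilde\beta/\epsilon,\qquad t_i=\mathbf w_i^{\top}\beta/\epsilon\qquad(i\in H).$$
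With $\mathcal L(\theta)=nL^H(\beta)$, we have
$$\mathbf t=\mathbf u+\mathbf W\theta,\qquad nL_n(\beta)=\mathcal L(\theta)+\sum_{i\in H}\ell(s_it_i).$$
Write $V_i=V_{s_i,u_i}$, $h_i=h_{s_i}$ and $\Omega^2=\sum_{i\in H}\omega(u_i)^2$.

**Lemma A.3.** *W.h.p. there are a $C^2$ function $Q$ and a $C^1$ map $\theta(\cdot)$ on $\{\mathbf d\in\mathbb R^m:\|\mathbf d\|\le\sqrt p\}$ with the following properties.*

(a) *$Q$, $\nabla Q$ and $\theta(\cdot)$ vanish at $\mathbf 0$. Moreover, $\|\nabla^2Q\|\le\delta_n$ and $\|\partial\theta/\partial\mathbf d-\mathbf W^{\top}\|\le\delta_n$.*

(b) *Let*
$$E(\mathbf t)=\sum_{i\in H}V_i(t_i)+Q(\mathbf t-\mathbf u),\qquad\|\mathbf t-\mathbf u\|<\sqrt p.$$
*The map $\mathbf t\mapsto\widetilde\beta+\theta(\mathbf t-\mathbf u)/\sqrt n$ is a bijection from the stationary points of $E$ onto $\mathcal C_n$, and from the set $\mathcal T$ of local minimizers of $E$ onto $\mathcal M_n$.*

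(c) *At every stationary point $\mathbf t$ of $E$, the vector $\mathbf u^*=(h_i(t_i))_{i\in H}$ satisfies*
$$\mathbf u^*=\mathbf u-a^{-1}\nabla Q(\mathbf t-\mathbf u),\qquad\|\mathbf t-\mathbf u\|\le2\Omega,\qquad\|\mathbf u^*-\mathbf u\|\le\delta_n\Omega.\tag{A.7}$$
*If $\mathbf t\in\mathcal T$, then also $h_i'(t_i)\ge-\delta_n$ for all $i$.*

**Proof.** Let $\mathbf H=\nabla^2\mathcal L$. Take $I=H$ in (A.6). By (A.2), $\mathbf W_1\mathbf W^{\top}$ and $(\mathbf A-a\mathbf I)\mathbf W^{\top}$ are $o_P(1)$. So, w.h.p., everywhere on $U$,
$$\|\mathbf H^{-1}\mathbf W^{\top}-a^{-1}\mathbf W^{\top}\|\le\delta_n,\qquad\|\mathbf W\mathbf H^{-1}\mathbf W^{\top}-a^{-1}\mathbf I\|\le\delta_n.\tag{A.8}$$

Let $\theta(\mathbf d)$ minimize $\mathcal L$ subject to $\beta\in U$ and $\mathbf W\theta=\mathbf d$, and let $P(\mathbf d)$ be the minimum. Strong convexity and comparison with $\mathbf W^{\top}(\mathbf W\mathbf W^{\top})^{-1}\mathbf d$ give $\|\theta(\mathbf d)\|\le C\|\mathbf d\|$. So the minimizer is interior to $U$. The Lagrange conditions and the implicit function theorem give
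$$\nabla\mathcal L(\theta(\mathbf d))=\mathbf W^{\top}\nabla P(\mathbf d),\qquad\nabla^2P=(\mathbf W\mathbf H^{-1}\mathbf W^{\top})^{-1},\qquad\partial\theta/\partial\mathbf d=\mathbf H^{-1}\mathbf W^{\top}\nabla^2P.$$
Thus (a) holds with $Q(\mathbf d)=P(\mathbf d)-P(\mathbf 0)-a\|\mathbf d\|^2/2$.

At a point of $\mathcal C_n$, we have $\|\theta\|=o_P(\sqrt p)$ by (A.3), and $\nabla\mathcal L(\theta)$ lies in the range of $\mathbf W^{\top}$. By convexity, $\theta=\theta(\mathbf W\theta)$. Since $\mathbf W^{\top}$ is injective, the first identity above matches the stationary points of $L_n$ with those of $E$. Moreover, $nL_n\ge P(\mathbf 0)+E(\mathbf u+\mathbf W\theta)$, with equality on the range of $\theta(\cdot)$. So local minimizers are matched too.

The identity in (A.7) is the equation $\nabla E=\mathbf 0$. It gives $\|\mathbf u^*-\mathbf u\|\le\delta_n\|\mathbf t-\mathbf u\|$. By Lemma A.1(b),
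$$0\le t_i-u_i^*\le\omega(u_i)+|u_i^*-u_i|,\tag{A.9}$$
so $\|\mathbf t-\mathbf u\|\le\Omega+2\|\mathbf u^*-\mathbf u\|$. The two bounds in (A.7) follow. The last claim holds because the diagonal of $\nabla^2E$ is nonnegative at a local minimizer. ∎

Let $\mu_c$ be the restriction of $\mu$ to $\{s\ge c,\ u\le t_0+1\}$. It is a finite measure, and $\mu_c(\mathcal I_\zeta)\to0$ as $\zeta\downarrow0$.

**Lemma A.4.**

(a) *Both $\Omega^2$ and $\sum_{i\in H}\omega(u_i)^4$ are $O_P\big(n\epsilon\,\mathbb P(\epsilon S>c)\big)$. Under Z3, they are $O_P(\Lambda_n)$.*

(b) *Assume Z3 and $\liminf\Lambda_n>0$. Then $m\epsilon/\Lambda_n\xrightarrow{P}c^{-\alpha}$. Given $\mathcal G$, the pairs $(s_i,u_i)$, $i\in H$, are independent with a common law. That law, multiplied by $m/\Lambda_n$ and restricted to $\{u\le t_0+1\}$, converges weakly in probability to $\mu_c$.*

(c) *Assume Z3 and $\Lambda_n\to\infty$. Let $f$ be almost everywhere continuous, bounded by a polynomial in $|u|$, and zero for $u>t_0+1$. Then $\Lambda_n^{-1}\sum_{i\in H}f(s_i,u_i)\xrightarrow{P}\int f\,d\mu_c$. Also, at most $(\mu_c(\mathcal I_\zeta)+o_P(1))\Lambda_n$ of the pairs lie in $\mathcal I_\zeta$.*

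**Proof.** Put $\widetilde\gamma=\|\widetilde\beta\|$ and $\widetilde{\mathbf e}=\widetilde\beta/\widetilde\gamma$. Write $\beta_0=b_n\widetilde\beta+\epsilon\sigma_n\widetilde{\mathbf v}$, where $\sigma_n\ge0$ and $\widetilde{\mathbf v}$ is a unit vector orthogonal to $\widetilde\beta$. By (A.3), $(\widetilde\gamma,b_n,\sigma_n)\xrightarrow{P}(\gamma,1,\sigma)$.

Decompose $\mathbf w_i=(\epsilon u_i/\widetilde\gamma)\widetilde{\mathbf e}+\mathbf g_i$ with $\mathbf g_i\perp\widetilde{\mathbf e}$. Let $\mathbb P_0$ be the product of the law of $\epsilon S$ given $\epsilon S>c$ and the standard normal law on $\widetilde{\mathbf e}^\perp$. Let $\varphi_n$ be the $N(0,\widetilde\gamma^2/\epsilon^2)$ density. By (A.1), given $\mathcal G$, the triples $(s_i,\mathbf g_i,u_i)$ are independent, with density
$$q(s,\mathbf g,u)=2F\big(s(b_nu+\sigma_n\widetilde{\mathbf v}^{\top}\mathbf g)\big)\,\varphi_n(u)\tag{A.10}$$
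with respect to $\mathbb P_0(ds,d\mathbf g)\,du$.

For $s\ge c$, we have $F(sx)\le\min\{1,e^{cx}\}$. So, on a $\mathcal G$-event of probability tending to one, the density of $u_i$ given $s_i$ is at most $C\epsilon\min\{1,e^{cu/2}\}$. Since $\mathbb Em=n\mathbb P(\epsilon S>c)$, Markov's inequality gives (a).

In (b), $\mathbb Em\sim c^{-\alpha}\Lambda_n/\epsilon\to\infty$ and $m$ is binomial, which gives the first claim. The law of $s_i$ tends to $\alpha c^\alpha s^{-\alpha-1}ds$ on $(c,\infty)$. The density of $u_i$ given $s_i=s$, divided by $\epsilon$, tends locally uniformly to $\gamma^{-1}\sqrt{2/\pi}\,\mathbb EF(s(u+\sigma Z))$. The exponential bound gives tightness and uniform integrability. This proves (b), and (c) follows from Chebyshev's inequality and the portmanteau theorem. ∎

**Proof of Theorem 3.1.** Part (a) is Lemma A.2(a) with $I=\emptyset$.

(b) If $H$ is empty, then $L_n=L^H$ and Lemma A.2(b) applies. Otherwise, use that $\Omega=o_P(1)$ by Lemma A.4(a). W.h.p. every $u_i$ then exceeds $t_0+1$, and by (A.7) all stationary points of $E$ lie in the ball $\|\mathbf t-\mathbf u\|\le1$. On this ball, $\nabla^2E\succeq(a/2-\delta_n)\mathbf I$ by Lemma A.1(b). So there is only one stationary point.

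(c) Let $I$ be the deleted set. We have $\|\mathbf x_i\|^2/n=s_i^2\|\mathbf z_i\|^2/p$, and $\mathbb P(\|\mathbf z_i\|^2/p>x)\le8/(px^2)$ for $x\ge2$. Hence
$$\mathbb P(I\not\subset H')\le\frac{8n}{pc^4}\,\mathbb E\big[(\epsilon S)^4\mathbf 1_{\epsilon S\le\eta_n}\big]\le\frac{8\eta_n^2\,\mathbb ES^2}{c^4}\to0 .$$
By (A.2), $\|\mathbf z_i\|^2/p\xrightarrow{P}1$ uniformly over $i\in H'$. So w.h.p. $I\supset\{i:s_i>c'\}$ for a fixed $c'\in(c,s_*)$. Lemma A.2 gives the result. ∎

**Proof of Theorem 3.2(a).** The case $\Lambda=0$ follows from Theorem 3.1, so let $\Lambda>0$. By Lemma A.4, $\Omega=O_P(1)$. Moreover, with probability at least $1-\Lambda\mu_c(\mathcal I_\zeta)-o(1)$, no pair $(s_i,u_i)$ lies in $\mathcal I_\zeta$. We work on that event.

For each $i$, choose an inverse branch $B_i$ of $h_i$ on $[u_i-\zeta,u_i+\zeta]$, and put $\mathbf B(\mathbf u')=(B_i(u_i'))_{i\in H}$. On the ball $\|\mathbf u'-\mathbf u\|\le\zeta$, Lemma A.1(b) gives $\|\mathbf B(\mathbf u')-\mathbf u\|\le\Omega+2\zeta$. Thus, w.h.p. and for all choices of branches at once,
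$$\mathbf u'\mapsto\mathbf u-a^{-1}\nabla Q(\mathbf B(\mathbf u')-\mathbf u)$$
maps this ball into itself with Lipschitz constant $\delta_n/(a\zeta)<1$. Its unique fixed point gives a stationary point $\mathbf B(\mathbf u')$ of $E$. By (A.7), w.h.p. every stationary point arises in this way, from exactly one choice of branches.

The Hessian $a\operatorname{diag}(h_i'(t_i))+\nabla^2Q$ is positive definite if all the branches are increasing. Otherwise it has a negative diagonal entry. Letting $\zeta\downarrow0$, we find that w.h.p.
$$|\mathcal M_n|=\prod_{i\in H}M(s_i,u_i),\qquad|\mathcal C_n|=\prod_{i\in H}\big(2M(s_i,u_i)-1\big).$$
Given $\mathcal G$, the numbers of indices with $M(s_i,u_i)=j$ are multinomial. By Lemma A.4(b), those with $j\ge2$ converge to independent Poisson variables with means $\Lambda\kappa_j$. ∎

When $\Lambda_n\to\infty$, the contraction argument is no longer available, and the next lemma replaces it. Almost surely all pairs $(s_i,u_i)$ are regular. Let $\mathcal P$ be the product over $i\in H$ of the sets of local minimizers of $V_i$.

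**Lemma A.5.** *Assume Z3 and $\Lambda_n\to\infty$. Then the Hausdorff distance between $\mathcal T$ and $\mathcal P$ is $o_P(\sqrt{\Lambda_n})$, and $\log|\mathcal T|\ge(\Sigma-o_P(1))\Lambda_n$.*

**Proof.** *Step 1: every point of $\mathcal T$ is near $\mathcal P$.* Given $\mathbf t\in\mathcal T$, call $i$ exceptional if $(s_i,u_i)\in\mathcal I_\zeta$ or $|u_i^*-u_i|>\zeta$. By (A.7) and Lemma A.4, uniformly in $\mathbf t$,
$$\#\{\text{exceptional indices}\}\le(\mu_c(\mathcal I_\zeta)+o_P(1))\Lambda_n.\tag{A.11}$$
If $i$ is not exceptional, then $t_i$ lies on an increasing branch, because $h_i'(t_i)\ge-\delta_n$. So $t_i$ is within $|u_i^*-u_i|/\zeta$ of a local minimizer of $V_i$. If $i$ is exceptional, then (A.9) and Lemma A.1(b) place $t_i$ within $\omega(u_i)+2|u_i^*-u_i|$ of one.

By the Cauchy–Schwarz inequality, (A.11) and Lemma A.4(a), the sum of $\omega(u_i)^2$ over the exceptional indices is at most $(\mu_c(\mathcal I_\zeta)+o_P(1))^{1/2}O_P(\Lambda_n)$. Letting $\zeta\downarrow0$ gives $\sup_{\mathbf t\in\mathcal T}\operatorname{dist}(\mathbf t,\mathcal P)=o_P(\sqrt{\Lambda_n})$.

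*Step 2: levelling the wells.* Let $\mathcal K$ be a finite union of compact rectangles contained in the open set $\{M\ge2\}$, and let $J=\{i\in H:(s_i,u_i)\in\mathcal K\}$. Constants in this step and the next may depend on $\mathcal K$. By compactness, the stationary points of $V_i$, $i\in J$, are uniformly bounded, separated and nondegenerate. There is also $\xi>0$ such that the values of $V_i$ at consecutive stationary points differ by at least $2\xi$.

Fix $\tau\in\mathcal P$. For $i\in J$, the local maximizers of $V_i$ cut the line into closed intervals, each containing one local minimizer $x$. On the interval containing $x$, define
$$\widetilde V_i=V_i-V_i(x)+\xi\,\mathbf 1_{x\ne\tau_i},$$
taking the smaller value at a common endpoint. Then $\widetilde V_i$ is lower semicontinuous. It is at most $\xi$ at every local minimizer of $V_i$, and at least $2\xi$ at every local maximizer. By compactness again, $\widetilde V_i(t)\ge(t-\tau_i)^2/C$. For $i\notin J$, put $\widetilde V_i=V_i$.

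Let $\mathbf t^\tau$ minimize
$$\widetilde E(\mathbf t)=\sum_{i\in H}\widetilde V_i(t_i)+Q(\mathbf t-\mathbf u)$$
over $\|\mathbf t-\mathbf u\|\le\sqrt p$. The functions $\widetilde V_i(t)-a(t-u_i)^2/2$ are uniformly bounded. Comparison with $\mathbf t=\mathbf u$ therefore gives $\|\mathbf t^\tau-\mathbf u\|^2\le Cm=o_P(p)$.

Suppose that, for some $i\in J$, the coordinate $t_i^\tau$ is a local maximizer of $V_i$, and let $x<x'$ be the adjacent local minimizers. Since $|\partial_i^2Q|\le\delta_n$, moving this coordinate to a suitable one of $x,x'$ increases $Q$ by at most $\delta_n(x'-x)^2/8$. The move stays in the ball and lowers $\widetilde V_i$ by at least $\xi$. For large $n$, this contradicts minimality.

Hence $\widetilde E-E$ is constant near $\mathbf t^\tau$, and so $\mathbf t^\tau\in\mathcal T$. W.h.p. this holds for all $\tau$ at once.

*Step 3: $\mathbf t^\tau$ is near $\tau$.* Let $\mathbf t'$ agree with $\tau$ on $J$ and with $\mathbf t^\tau$ elsewhere. By (A.7) and Lemma A.1(b), both $\mathbf t^\tau$ and $\mathbf t'$ lie within $3\Omega$ of $\mathbf u$. Here $\Omega^2=O_P(\Lambda_n)$ and $\Lambda_n=o(p)$, so $\mathbf t'$ is in the ball. The inequality $\widetilde E(\mathbf t^\tau)\le\widetilde E(\mathbf t')$ yields
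$$\sum_{i\in J}(t_i^\tau-\tau_i)^2\le C\sum_{i\in J}\widetilde V_i(t_i^\tau)\le C\delta_n\Omega^2=o_P(\Lambda_n).\tag{A.12}$$
Outside $J$, the squared distance between two points of $\mathcal P$ is at most
$$\sum_{i\in H\setminus J}D(s_i,u_i)^2=\Big(\int_{\mathcal K^c}D^2\,d\mu+o_P(1)\Big)\Lambda_n.$$
Apply Step 1 to $\mathbf t^\tau$, and let $\mathcal K$ increase to $\{M\ge2\}$. This proves the claim on the Hausdorff distance.

Finally, if $\mathbf t^\tau=\mathbf t^{\tau'}$, then (A.12) shows that $\tau$ and $\tau'$ differ at $o_P(\Lambda_n)$ indices of $J$. Since $|J|=O_P(\Lambda_n)$ and $M$ is bounded, each point of $\mathcal T$ arises from at most $\exp\{o_P(\Lambda_n)\}$ restrictions $(\tau_i)_{i\in J}$. Therefore
$$\log|\mathcal T|\ge\sum_{i\in J}\log M(s_i,u_i)-o_P(\Lambda_n)=\Big(\int_{\mathcal K}\log M\,d\mu-o_P(1)\Big)\Lambda_n .$$
Letting $\mathcal K$ increase completes the proof. ∎

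**Proof of Theorem 3.2(b).** Lemma A.5 gives the lower bound. For the upper bound we use the area formula (Evans and Gariepy, 1992, Section 3.3). It states that, for a $C^1$ map $\Upsilon$ from an open subset of $\mathbb R^m$ into $\mathbb R^m$, a measurable set $T$ and a measurable $g\ge0$,
$$\int\#\{\mathbf t\in T:\Upsilon(\mathbf t)=\mathbf u\}\,g(\mathbf u)\,d\mathbf u=\int_Tg(\Upsilon(\mathbf t))\,|\det\Upsilon'(\mathbf t)|\,d\mathbf t .$$

*Step 1: recovering $\mathbf u$ from $\mathbf t$.* Condition on $\mathcal G$, within the $\mathcal G$-event on which the following hold:

- $c_0\mathbf I\preceq\mathbf H\preceq C\mathbf I$ for $\|\theta\|\le\sqrt p$;
- $m\le C\Lambda_n/\epsilon$;
- $\widetilde\gamma$, $b_n$ and $\sigma_n$ are within a factor 2 of their limits.

This event has probability tending to one. Fix $(s_i,\mathbf g_i)_{i\in H}$, and regard the sample as a function of $\mathbf u$. Then $\mathbf W=\mathbf W_0+\mathbf u\mathbf e_n^{\top}$, where $\mathbf W_0$ has rows $\mathbf g_i^{\top}/\sqrt p$ and $\mathbf e_n=\widetilde{\mathbf e}/(\widetilde\gamma\sqrt n)$.

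Put $f_i(t)=-s_i\ell'(s_it)$ and $\mathbf f=(f_i(t_i))_{i\in H}$. A stationary point satisfies $\nabla\mathcal L(\theta)=\mathbf W^{\top}\mathbf f$ and $\mathbf t=\mathbf u+\mathbf W\theta$. Hence $\mathbf u^{\top}\mathbf f=\mathbf t^{\top}\mathbf f-\theta^{\top}\nabla\mathcal L(\theta)$, and
$$\Xi(\theta):=\nabla\mathcal L(\theta)+\mathbf e_n\,\theta^{\top}\nabla\mathcal L(\theta)=\mathbf W_0^{\top}\mathbf f+\mathbf e_n\,\mathbf t^{\top}\mathbf f .$$
This equation does not involve $\mathbf u$. On $\|\theta\|<\sqrt p$, we have $\Xi'=\mathbf H+O(\epsilon)$. So $\Xi$ is strongly monotone there and is a $C^1$ diffeomorphism onto an open set. The equation thus defines a $C^1$ function $\theta=\Theta(\mathbf t)$ on an open set. At a stationary point with $\|\theta\|<\sqrt p$, it follows that
$$\mathbf u=\Upsilon(\mathbf t):=\frac{\mathbf t-\mathbf W_0\Theta(\mathbf t)}{r},\qquad r=1+\mathbf e_n^{\top}\Theta(\mathbf t).$$

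*Step 2: the Jacobian.* Let $\mathbf 1_i$ be the $i$th coordinate vector. Differentiation gives
$$r\,\partial_i\Upsilon=\mathbf 1_i-\mathbf W(\Xi')^{-1}\big[f_i'(t_i)\,\mathbf W_0^{\top}\mathbf 1_i+(tf_i)'(t_i)\,\mathbf e_n\big].$$
By (A.2) and (A.3), $\|\mathbf W-\mathbf W_0\|=\|\mathbf W\widetilde{\mathbf e}\|=o_P(1)$. So (A.8) gives $\mathbf W(\Xi')^{-1}\mathbf W_0^{\top}=a^{-1}\mathbf I+o_P(1)$.

Put $j_i=|f_i'|+|(tf_i)'|$, and note that $h_i'=1-f_i'/a$. If $\mathbf t\in\mathcal T$ and $h_i'(t_i)<0$, then $|h_i'(t_i)|\le\delta_n$ and $f_i'(t_i)>a$. Consequently, w.h.p., for all $\mathbf t\in\mathcal T$ and all $i$,
$$r\,\|\partial_i\Upsilon\|\le h_i'(t_i)_++\delta_nj_i(t_i).$$
Moreover,
$$m|r-1|\le Cm\Omega/\sqrt n=O_P\big(\Lambda_n\sqrt{\Lambda_n/p}\big)=o_P(\Lambda_n).$$
By Hadamard's inequality, uniformly on $\mathcal T$,
$$|\det\Upsilon'(\mathbf t)|\le e^{o_P(\Lambda_n)}\prod_{i\in H}\big[h_i'(t_i)_++\delta_nj_i(t_i)\big].\tag{A.13}$$

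*Step 3: replacing $\mathbf u$ by $\mathbf u^*$ in the density.* Fix $K>c$. Put $\overline F_s(x)=F(sx)$ for $c\le s\le K$, and $\overline F_s(x)=\min\{1,e^{Kx}\}$ for $s>K$. Then
$$\overline F_s(x)\ge F(sx),\qquad\int\{\overline F_s(x)-F(sx)\}\,dx\le\frac2K,\qquad0\le(\log\overline F_s)'(x)\le Ke^{-cx_+}.$$
Treating $|d|\le1$ and $|d|>1$ separately, we obtain
$$|\log\overline F_s(x+d)-\log\overline F_s(x)|\le Ke^{c-cx_+}|d|+Kd^2 .$$
Let $q_i=q(s_i,\mathbf g_i,\cdot)$ be as in (A.10), and define $\overline q_i\ge q_i$ by replacing $F(s\,\cdot)$ with $\overline F_s$.

Given $s_i$, the variable $\chi_i=b_nu_i+\sigma_n\widetilde{\mathbf v}^{\top}\mathbf g_i=\mathbf w_i^{\top}\beta_0/\epsilon$ has density at most $C\epsilon\min\{1,e^{cx}\}$. So $\sum_ie^{-2c(\chi_i)_+}=O_P(\Lambda_n)$. Also $\epsilon^2\|\mathbf u\|^2=O_P(m)$, so that $\epsilon^2\|\mathbf u\|=o_P(\sqrt{\Lambda_n})$. Finally, $\|\mathbf u^*-\mathbf u\|=o_P(\sqrt{\Lambda_n})$ by (A.7). Applying the Cauchy–Schwarz inequality to the logarithms of the logistic and the Gaussian factors gives, uniformly on $\mathcal T$,
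$$\prod_{i\in H}q_i(u_i)\le e^{o_P(\Lambda_n)}\prod_{i\in H}\overline q_i(u_i^*).\tag{A.14}$$

We have $M(s_i,u_i^*)=M(s_i,u_i)$ unless $i$ is exceptional. By (A.11) and Lemma A.4(c), uniformly on $\mathcal T$,
$$\prod_{i\in H}M(s_i,u_i^*)\le e^{(\Sigma+o_P(1))\Lambda_n}.\tag{A.15}$$

*Step 4: integration.* Recall that $u_i^*=h_i(t_i)$. By (A.13)–(A.15), there is an event $\mathcal E_n$ of probability tending to one on which Lemma A.3 applies and every $\mathbf t\in\mathcal T$ satisfies $\Upsilon(\mathbf t)=\mathbf u$ and
$$|\det\Upsilon'(\mathbf t)|\prod_{i\in H}q_i(u_i)\le e^{(\Sigma+\delta_n)\Lambda_n}\prod_{i\in H}\frac{\overline q_i(h_i(t_i))}{M(s_i,h_i(t_i))}\big[h_i'(t_i)_++\delta_nj_i(t_i)\big].$$
Apply the area formula with $g=\prod_iq_i$. Take for $T$ the set of $\mathbf t$ such that the sample with $\mathbf u=\Upsilon(\mathbf t)$ lies in $\mathcal E_n$ and has $\mathbf t\in\mathcal T$. The bound just obtained is a product, so we can integrate it over $\mathbb R^m$ one coordinate at a time.

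For almost every $u$, exactly $M(s_i,u)$ solutions of $h_i(t)=u$ have $h_i'(t)>0$. Hence
$$\int\frac{\overline q_i(h_i(t))}{M(s_i,h_i(t))}\,h_i'(t)_+\,dt=\int\overline q_i(u)\,du\le\int q_i(u)\,du+\frac{C\epsilon}K .$$
Since $\overline q_i\le C\epsilon$, and $\int j_i\le C(1+s_i)$ by Lemma A.1(a), the term containing $j_i$ contributes at most $C\delta_n\epsilon(1+s_i)$.

Under $\mathbb P_0$, the mean of $\int q_i$ is 1, and the mean of $s_i$ is bounded by Karamata's theorem. Integrating over $(s_i,\mathbf g_i)_{i\in H}$, we conclude that
$$\mathbb E\big[|\mathcal M_n|\mathbf 1_{\mathcal E_n}\mid\mathcal G\big]\le e^{(\Sigma+\delta_n)\Lambda_n}\Big(1+\frac{C\epsilon}K+C\delta_n\epsilon\Big)^m\le e^{(\Sigma+C/K+o(1))\Lambda_n},$$
where $C$ does not depend on $K$. Since $K$ is arbitrary, Markov's inequality gives $\log|\mathcal M_n|\le(\Sigma+o_P(1))\Lambda_n$.

The last assertion of the theorem follows from (a) and (b) along subsequences, because $\Sigma>0$. ∎

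### A.2 Proofs of the results in Section 4

**Proof of Theorem 4.1.** The law of the sample is invariant under orthogonal maps that fix $\beta_0$. The objects $\widehat\beta_n$, $\widetilde\beta$ and $\mathcal M_n$ are equivariant under these maps. We may therefore replace $\mathbf v$ by $\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is standard normal on $\mathbf e^\perp$ and independent of everything else. Note that $\|\mathbf g\|/\sqrt p\xrightarrow{P}1$.

(a) Given $\widehat\beta_n$, the variable $\mathbf g^{\top}\widehat\beta_n/\epsilon$ is centred normal with standard deviation $\|\Pi\widehat\beta_n\|/\epsilon$. This tends to $\sigma$ in probability by (A.3).

(b) Take $Z_n=\sqrt n\,\mathbf v^{\top}\widetilde\beta$, to which the argument for (a) applies. By symmetry, it suffices to show that $X=\max_{\beta\in\mathcal M_n}\mathbf g^{\top}\theta$ satisfies
$$X=\varpi\Lambda_n+o_P(\sqrt p+\Lambda_n).$$
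Passing to subsequences, assume that $\Lambda_n$ has a limit in $[0,\infty]$. By Lemmas A.3 and A.4, $\max_{\mathcal M_n}\|\theta\|\le C\Omega=O_P(\sqrt{\Lambda_n})$. If the limit is finite, then $|\mathcal M_n|=O_P(1)$, so $X=O_P(1)$ and the claim holds.

Let now $\Lambda_n\to\infty$. The variance of a Gaussian maximum is at most the largest individual variance, so $X=\mathbb E_{\mathbf g}X+O_P(\sqrt{\Lambda_n})$. For a finite set $A\subset\mathbb R^m$, let $\mathsf w(A)=\mathbb E\max_{\mathbf t\in A}\mathbf n^{\top}\mathbf t$, where $\mathbf n\sim N(\mathbf 0,\mathbf I_m)$. By Lemma A.3(a) and (A.2), uniformly in $\mathbf d$ and $\mathbf d'$,
$$\|\Pi(\theta(\mathbf d)-\theta(\mathbf d'))\|=(1+o_P(1))\|\mathbf d-\mathbf d'\|.$$
The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) states that the expected maximum of a centred Gaussian process is monotone in the variances of its increments. Used in both directions, it gives $\mathbb E_{\mathbf g}X=(1+o_P(1))\mathsf w(\mathcal T)$.

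Let $d$ be the Hausdorff distance between $\mathcal T$ and $\mathcal P$. Match each point of either set with a nearest point of the other, and apply the Gaussian maximal inequality to the differences. This gives
$$|\mathsf w(\mathcal T)-\mathsf w(\mathcal P)|\le d\,\sqrt{2\log\max\{|\mathcal T|,|\mathcal P|\}}=o_P(\Lambda_n),$$
by Lemmas A.4 and A.5 and Theorem 3.2(b). Since $\mathcal P$ is a product set, Lemma A.4(c) gives
$$\mathsf w(\mathcal P)=\frac1{\sqrt{2\pi}}\sum_{i\in H}D(s_i,u_i)=(\varpi+o_P(1))\Lambda_n .\qquad∎$$

**Proof of Corollary 4.2.** The first $k$ covariates satisfy our assumptions in dimension $k$. So w.h.p. $\mathcal M_n^{(k)}$ is finite and nonempty. Draw $\mathbf b$ uniformly from it. By Markov's inequality, it suffices to show that the conclusion holds for $\mathbf b$ w.h.p.

By (A.3) and rotation invariance, $\mathbf b$ is the sum of two vectors. The first is $1+o_P(1)$ times the true coefficient vector. The second is orthogonal to the first, is uniformly oriented, and has norm $O_P(\sqrt{k/n})$. Its largest coordinate is thus $O_P(\sqrt{\log k/n})=o_P(\lambda_n)$. Hence $\min_{j\le k}|b_j|/\lambda_n\xrightarrow{P}\infty$, and w.h.p. the penalty on the first $k$ coordinates is constant near $\mathbf b$.

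Condition on $\mathbf b$, the $S_i$ and the first $k$ coordinates of the $\mathbf w_i$. Each derivative $\partial_jL_n(\mathbf b,\mathbf 0)$ with $j>k$ is then centred normal, with variance at most $Cn^{-2}\sum_iS_i^2=O_P(1/n)$. The largest of them in absolute value is $O_P(\sqrt{\log p/n})$, which is below $\lambda_n/2$ w.h.p. Therefore, for $(\mathbf b',\mathbf c)$ near $(\mathbf b,\mathbf 0)$,
$$L_n(\mathbf b',\mathbf c)+\sum_{j}J_{\lambda_n}(|c_j|)\ge L_n(\mathbf b',\mathbf 0)+\frac{\lambda_n}4\|\mathbf c\|_1\ge L_n(\mathbf b,\mathbf 0).\qquad∎$$
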